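# A Feigenbaum Threshold for the Local Convergence of a Full-Step Barrier Method for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be symmetric positive semidefinite, and suppose that $LCP(M,q)$ has an interior point. The method of Elfoutayeni and Khaladi takes one full Newton step on a barrier function and then multiplies the barrier parameter by a ratio $\sigma=1-\Theta(n^{-1/2})$. We ask which ratios independent of $n$ keep the iterates feasible on every such problem, when the starting point is well centered and the initial parameter is small enough.

The answer is governed by the logistic map with parameter $2/\sigma$. Every ratio above $2/r_\infty=0.56023\ldots$ works, where $r_\infty$ is the Feigenbaum point, and this constant cannot be lowered. Between $1/2$ and $2/r_\infty$, an open dense set of ratios works and a set of positive measure fails. A null set of ratios, which includes the threshold itself, is left undecided. For the ratios shown to work, the method with occasional recentering needs at most $\log_{1/\sigma}(\mu_0/\epsilon)+C(n,\sigma)$ Newton steps from a well centered start with any parameter $\mu_0\ge\epsilon$. The constant is independent of the data but is not explicit.

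**Keywords:** Linear complementarity problem, logarithmic barrier, full Newton step, degeneracy, logistic map

## 1. Introduction

The linear complementarity problem $LCP(M,q)$ asks for $z\in\mathbb R^n$ such that
$$z\ge0,\qquad w:=Mz+q\ge0,\qquad z^Tw=0 .$$
Throughout, a *problem* is a pair $(M,q)$ with $M$ symmetric positive semidefinite and $S=\{z: z>0,\ w>0\}$ nonempty. For $z\in S$ and $\mu>0$, let $d(z,\mu)$ be the Newton direction of
$$f_\mu(z)=z^Tw-\mu\sum_{i=1}^n\log(z_iw_i).$$
The Hessian of $f_\mu$ is positive definite even when $M$ is singular. A *run with ratio* $\sigma\in(0,1)$ is a sequence
$$z^{(k+1)}=z^{(k)}+d(z^{(k)},\mu_k),\qquad \mu_{k+1}=\sigma\mu_k. \tag{1}$$
We call $(z,\mu)$ a *$\delta$-start* if $z\in S$ and $d=d(z,\mu)$ satisfies $\|d/z\|\le\delta$ and $\|Md/w\|\le\delta$. A run *breaks down* if an iterate leaves $S$. If $z^{(k+1)}$ is the first such iterate, the *span* of the breakdown is $[\log\mu_k,\log\mu_0]$.

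Elfoutayeni and Khaladi [6] analyze (1) for positive definite $M$, from a $\delta$-start with $\delta<1/2$. They use the ratio $2(\delta^2+\sqrt n)/(\delta+2\sqrt n)$ and obtain $O(\sqrt nL)$ iterations, where $L$ is the input length. Their Proposition 9 states more: its coefficient of $\log(1/\epsilon)$ is bounded independently of $n$. Its proof, however, omits the factor 2 from the ratio, and so counts the steps of a run with a ratio just below $1/2$. This raises the question of which constant ratios the method can really use.

We call $\sigma$

- *safe* if there is $\delta>0$ such that, on every problem of every dimension, all runs from $\delta$-starts with $\mu_0$ small enough (depending on the problem) stay in $S$ and satisfy $z^Tw\to0$;
- *unsafe* if there is one problem on which, for every $\delta>0$ and every small enough $\mu_0$, some run from a $\delta$-start breaks down.

We prove that $\sigma$ is safe if the logistic map with parameter $2/\sigma$ has an attracting or neutral cycle, and unsafe if that map is chaotic on an interval. These cases cover almost every $\sigma\in[1/2,1)$. In particular,
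$$\sup\{\sigma:\ \sigma\text{ is not safe}\}=2/r_\infty=0.56023\ldots$$
No nondegeneracy or strict complementarity is assumed.

The examples for unsafe ratios have singular $M$, but the two cases also differ within the positive definite class of [6]. In the first case, the number of breakdowns with disjoint spans along the whole central path is bounded in terms of $n$ and $\sigma$. In the second case, it is unbounded over the positive definite problems of one fixed dimension.

The closest earlier result is that of M. H. Wright [21]: near a nondegenerate solution, a full primal step from the central path becomes infeasible when the parameter is reduced by a factor greater than two. Superlinear local convergence is possible with line searches and varying ratios under nondegeneracy [22]. Our subject is the iteration (1) itself.

For the affine scaling method, Hall and Vanderbei [10] showed that the step fraction $2/3$ is sharp for convergence of the dual estimates. Chaotic behavior of affine scaling methods was studied by Castillo and Barnes [4] and by Bruin, Fokkink, Gu and Roos [3].

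Our proofs use several known ideas. These are a matrix differential equation along the central path [18], the limiting exponents $0,\frac12,1$ of its coordinates [16], the division of the path into a bounded number of simple stretches [20, 1], and the loss of synchrony of weakly coupled chaotic systems [7].

Products, quotients and powers of vectors are taken coordinatewise. The vector $e$ has all entries equal to one, in any dimension. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

Section 2 rewrites the iteration in scaled variables. Section 3 treats safe ratios and Section 4 treats unsafe ones. Section 5 gives an example with $n=3$.

## 2. Equivalent reformulation of the iteration

The relevant scalar map is
$$g(x)=x(2-x)/\sigma .$$
The substitution $x=2y$ turns it into the logistic map $y\mapsto ry(1-y)$ with $r=2/\sigma$. Its critical point is $x=1$.

Let $1/2\le\sigma<1$. We call $\sigma$ *periodic* if $g$ has a real cycle whose multiplier has modulus at most one. We call it *chaotic* if all real cycles are repelling and, for some $p\ge1$, there is a nondegenerate compact interval $J$ with $1\in J\subset[0,2]$ and $g^p(J)=J$, on which $g^p$ is topologically mixing. The ratio $1/2$ is chaotic.

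We use the following published results.

**Theorem 1.**

*(a) Every $\sigma\in[1/2,1)$ is periodic, chaotic, or such that $g$ is infinitely renormalizable. The third set has Lebesgue measure zero.*

*(b) Let $r_\infty=3.56994\ldots$ be the limit of the first period-doubling cascade. Every $\sigma>2/r_\infty$ is periodic. The band-merging parameters give chaotic ratios increasing to $2/r_\infty$.*

*(c) The periodic ratios contain an open dense subset of $(1/2,1)$.*

*(d) Every interval $(1/2,1/2+\epsilon)$ contains a set of positive measure of chaotic ratios for which one can take $p=1$ and $J=[g^2(1),g(1)]$.*

*(e) If $\sigma$ is periodic, the orbit of $1$ converges to the nonrepelling cycle. If that cycle is neutral, the orbit does not land on it.*

**Proof.** For (a), see [14, Chapters II and III] and [13]. For (b), see [14]. Part (c) is proved in [8, 12]. Part (d) is Jakobson's theorem [9] in the form given in [23]. Part (e) is Fatou's theorem on critical orbits [15, Sections 8 and 10]. ■

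For each $\mu>0$ there is a unique $\bar z(\mu)\in S$ with $\bar z\bar w=\mu e$, and it depends smoothly on $\mu$ [11]. Put
$$K=\mu^{-1}\operatorname{diag}(\bar z)M\operatorname{diag}(\bar z),\qquad G(\mu)=(I+K)^{-1}.$$
The matrix $G(\mu)$ lies in the compact convex set
$$\mathcal K=\{G=G^T:\ 0\preceq G\preceq I\}.$$
For any $G\in\mathcal K$, put
$$B=\begin{pmatrix}G\\ I-G\end{pmatrix},\qquad Q=2G(I-G)\succeq0 .$$
For a positive vector $s\in\mathbb R^{2n}$, define $F_G(s)=s^+$ by
$$s^+=e+Bh^+,\qquad Qh^++B^T\Big(e-\frac2s+\frac{s^+}{s^2}\Big)=0. \tag{2}$$
This is a linear system for $h^+$ with matrix $Q+B^T\operatorname{diag}(s)^{-2}B$. The matrix is positive definite because $B$ is injective. Hence $F_G(s)$ is smooth in $(G,s)$.

**Lemma 2.** *In the variables $s=(z/\bar z(\mu),\,w/\bar w(\mu))$, the Newton step for $f_\mu$ is $s\mapsto F_{G(\mu)}(s)$.*

**Proof.** Write $s=(a,b)$. The equation $w=Mz+q$ becomes $b-e=K(a-e)$. Thus $s=e+Bh$, where $h=(I+K)(a-e)$ is an invertible affine function of $z$. Up to an additive constant,
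$$f_\mu/\mu=e^Th+\tfrac12h^TQh-\sum_{i=1}^{2n}\log s_i .$$
Newton's method is affine invariant. Since $B^Te=e$, the Newton equation for this function is (2). ■

**Lemma 3.** *If $(z,\mu)$ is a $\delta$-start and $\delta\le1/4$, then $\|s^+-e\|\le3\delta^2$ and $\|s-e\|\le4\delta$.*

**Proof.** Write $y=s^+=s(e+p)$. Then $\|p\|^2\le2\delta^2$ and $y>0$. Taking the inner product of the second equation in (2) with $h^+$ gives
$$\sum_i\frac{(y_i-1)^2}{y_i}\le\sum_ip_i^2\,\frac{1-y_i}{y_i}.$$
Let $\omega_i=|y_i^{1/2}-y_i^{-1/2}|$. Both $(1-y_i)/y_i$ and $|y_i-1|$ are at most $\omega_i(1+\omega_i)$. Therefore $\|\omega\|\le2\delta^2(1+\|\omega\|)$, which gives $\|\omega\|\le16\delta^2/7\le1/7$ and $\|y-e\|\le3\delta^2$. The second bound follows from $s-e=(y-e-p)/(e+p)$. ■

## 3. Convergence

We show that $G(\mu)$ is nearly stationary outside a bounded part of the path. Near a stationary matrix, the run follows the orbit of $1$ under $g$. Four lemmas prepare the theorem.

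Let a dot denote differentiation with respect to $\tau=\log\mu$. Differentiating $\bar z\bar w=\mu e$ gives
$$\dot{\bar z}/\bar z=Ge,\qquad \dot{\bar w}/\bar w=e-Ge. \tag{3}$$
Put $V=\operatorname{diag}(Ge)-\frac12I$. Then $\dot K=VK+KV$, and so
$$\dot G=-\Phi(G),\qquad \Phi(G):=GV(I-G)+(I-G)VG. \tag{4}$$
Let $\mathcal G=\{G\in\mathcal K:\Phi(G)=0\}$. This set is compact and contains $I$.

**Lemma 4.** *Let $G\in\mathcal G$. The sets $I_\gamma=\{i:(Ge)_i=\gamma\}$, for $\gamma\in\{0,\frac12,1\}$, partition $\{1,\dots,n\}$. The matrix $G$ is block diagonal for this partition, and its blocks on $I_0$ and $I_1$ are orthogonal projections. The indicator vector $e_\gamma$ of $I_\gamma$ satisfies $Ge_\gamma=\gamma e_\gamma$.*

**Proof.** In an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_i\in[0,1]$, the equation $\Phi(G)=0$ reads
$$V_{ij}\big[\lambda_i(1-\lambda_j)+(1-\lambda_i)\lambda_j\big]=0.$$
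The bracket vanishes only when $\lambda_i=\lambda_j\in\{0,1\}$. Hence $VG=GV$ and $VG(I-G)=0$.

Define $I_\gamma$ for every real $\gamma$. The coordinate projection $E_\gamma$ onto $I_\gamma$ is a spectral projection of $V$, so it commutes with $G$. Thus $Ge_\gamma=E_\gamma Ge=\gamma e_\gamma$. If $\gamma\ne\frac12$, then $E_\gamma G(I-G)=0$. The corresponding block is therefore a projection, and $\gamma\in\{0,1\}$ unless the block is empty. ■

**Lemma 5.** *For each $n$ there are $C,\beta>0$ such that every problem of dimension $n$ has a nonempty set $\Theta\subset\mathbb R$ of at most $C$ points with*
$$\eta(\mu):=\operatorname{dist}(G(\mu),\mathcal G)\le C\exp\big(-\beta\operatorname{dist}(\log\mu,\Theta)\big)\qquad(\mu>0).$$

**Proof.** We use three standard facts about semialgebraic functions [2, 5]:

- functions defined from them by first-order formulas are semialgebraic;
- in a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded;
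- a real-valued semialgebraic function of $\epsilon>0$ is bounded by a power of $1/\epsilon$ near zero.

The entries of $G(\mu)$ and the function $\eta(\mu)$ are semialgebraic in $(M,q,\mu)$ and continuous in $\mu$. The entries of $G$ are bounded and have boundedly many intervals of monotonicity. By (4), the integral $\int_{\mathbb R}\|\Phi(G)\|\,d\tau$ is therefore bounded in terms of $n$ alone.

Let $\Lambda(\epsilon)$ be the supremum of $\mu'/\mu$ over all problems of dimension $n$ and all intervals $[\mu,\mu']$ on which $\eta\ge\epsilon$. Put $\Lambda(\epsilon)=1$ if there are no such intervals. By compactness, $\|\Phi\|$ has a positive lower bound at distance at least $\epsilon$ from $\mathcal G$ in $\mathcal K$. Hence $\Lambda(\epsilon)$ is finite. It is also semialgebraic and nonincreasing, so
$$\Lambda(\epsilon)\le (C/\epsilon)^{1/\beta}\qquad(0<\epsilon\le\operatorname{diam}\mathcal K)$$
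for suitable $C,\beta>0$.

Choose a nonempty set $\Theta$ of bounded size that divides the $\tau$-axis into intervals on which $\eta$ is monotone. Suppose that $\eta(\mu)>0$ and $\operatorname{dist}(\log\mu,\Theta)=D$. On one side of $\log\mu$, we have $\eta\ge\eta(\mu)$ throughout an interval of length $D$. Thus $\exp D\le\Lambda(\eta(\mu))$, which proves the claim. ■

For $G\in\mathcal G$ and $s=(a,b)$, give the coordinate $a_i$ the *class* $(Ge)_i$, and give $b_i$ the class $1-(Ge)_i$. Write $s_\gamma$ for the subvector of class $\gamma$. Define
$$\psi_0(t)=1,\qquad \psi_{1/2}(t)=\frac{2t}{1+t^2},\qquad \psi_1(t)=t(2-t).$$

**Lemma 6.** *Let $G\in\mathcal G$, $0<x_*\le1$ and $t_0,t_{1/2},t_1\in[x_*,2]$. Suppose that $\varepsilon_\gamma:=\|s_\gamma-t_\gamma e\|\le x_*/2$ for each class. Then*
$$\|F_G(s)_\gamma-\psi_\gamma(t_\gamma)e\|\le\Big(2\Big|\frac{\psi_\gamma(t_\gamma)}{t_\gamma}-1\Big|+C\varepsilon_\gamma\Big)\varepsilon_\gamma ,$$
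*where $C$ depends only on $x_*$.*

**Proof.** Let $\chi_\gamma\in\mathbb R^{2n}$ be the indicator of class $\gamma$, and let $\tilde s=\sum_\gamma t_\gamma\chi_\gamma$. Lemma 4 gives
$$B(e_0+e_1)=\chi_1,\qquad Be_{1/2}=\tfrac12\chi_{1/2},\qquad Q(e_0+e_1)=0,\qquad Qe_{1/2}=\tfrac12e_{1/2},$$
$$B^T\chi_1=e_0+e_1,\qquad B^T\chi_{1/2}=e_{1/2},\qquad B^T\chi_0=0 .$$
Substitution shows that the solution of (2) at $\tilde s$ is
$$\tilde h^+=(\psi_1(t_1)-1)(e_0+e_1)+2(\psi_{1/2}(t_{1/2})-1)e_{1/2}.$$
Hence $\tilde s^+=\sum_\gamma\psi_\gamma(t_\gamma)\chi_\gamma$.

Put $\Delta h=h^+-\tilde h^+$ and $\Delta=B\Delta h=s^+-\tilde s^+$. Subtracting the two instances of (2) gives
$$Q\Delta h+B^T\Big(\frac{\Delta}{s^2}-\frac vs\Big)=0,\qquad v=\frac{s-\tilde s}{\tilde s}\Big(\frac{\tilde s^+}{s}+\frac{\tilde s^+}{\tilde s}-2e\Big). \tag{5}$$
By Lemma 4, $\mathbb R^n$ is the orthogonal sum of the $G$-invariant spaces
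$$\begin{aligned}
H_1&=(\mathbb R^{I_1}\cap\ker(I-G))\oplus(\mathbb R^{I_0}\cap\ker G),\\
H_0&=(\mathbb R^{I_0}\cap\ker(I-G))\oplus(\mathbb R^{I_1}\cap\ker G),\\
H_{1/2}&=\mathbb R^{I_{1/2}}.
\end{aligned}$$
The matrix $B$ maps $H_\gamma$ to vectors supported on class $\gamma$. Take the inner product of (5) with the $H_\gamma$-component of $\Delta h$. The term containing $Q$ is nonnegative, so the Cauchy–Schwarz inequality gives $\|\Delta_\gamma/s_\gamma\|\le\|v_\gamma\|$.

Dropping the index $\gamma$ from $t$, $\varepsilon$ and $\psi$, we obtain
$$\|\Delta_\gamma\|\le(t+\varepsilon)\frac{\varepsilon}{t}\Big(2\Big|\frac{\psi(t)}t-1\Big|+\frac{\psi(t)\,\varepsilon}{t(t-\varepsilon)}\Big).$$
This has the required form. ■

**Lemma 7.** *Let $\sigma$ be periodic and $x_k=g^k(1)$. There are $c>0$, $A\ge1$, $\theta>1$ and numbers $m_k\ge\max(c,|g'(x_k)|)$ such that*
$$\prod_{i=j}^{k-1}m_i\le A\Big(\frac{j+1}{k+1}\Big)^\theta\qquad(0\le j\le k). \tag{6}$$

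**Proof.** By Theorem 1(e), $x_k$ approaches the nonrepelling cycle. If the cycle is attracting, take $m_k=|g'(x_k)|+c$ with $c$ small. The products then decrease geometrically in $k-j$. This implies (6), because $(k+1)/(j+1)\le1+k-j$.

Suppose that the cycle is neutral and has period $p$. In a coordinate centered at one of its points, $g^{2p}$ has the form
$$\phi(y)=y+\alpha y^{\nu+1}+\cdots,\qquad \alpha\ne0,\quad \nu\ge1.$$
The corresponding subsequence $y_l$ of the orbit tends to zero without reaching it. Hence $|y_l|\asymp l^{-1/\nu}$ by [15, Section 10]. It follows that $u_l:=|y_{l+1}-y_l|\asymp l^{-\theta}$, where $\theta=1+1/\nu$.

For large $l$, the mean value theorem gives $|\phi'(y_l)|=(u_{l+1}/u_l)(1+O(u_l))$. Since $\sum u_l<\infty$, products of these derivatives telescope up to bounded factors. Now take $m_k=\max(c,|g'(x_k)|)$, with $c$ below the minimum of $|g'|$ on the cycle. The finitely many initial terms and the incomplete periods at both ends affect only $A$. ■

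For $\Gamma>1$, let
$$\mathcal N_\Gamma(\mu)=\{z\in S:\ \mu/\Gamma\le z_iw_i\le\Gamma\mu\ \text{ for all }i\}.$$

**Theorem 8.** *Let $\sigma$ be periodic. There are $\delta>0$ and $\Gamma>1$, depending only on $\sigma$, and constants $C(n,\sigma)$ with the following property. Every problem of dimension $n$ has a set $E\subset\mathbb R$, a union of at most $C(n,\sigma)$ intervals of length at most $C(n,\sigma)$, such that every run from a $\delta$-start satisfies*
$$[\log\mu_k,\log\mu_0]\cap E=\varnothing\quad\Longrightarrow\quad z^{(j)}\in\mathcal N_\Gamma(\mu_j)\ \text{ for }0\le j\le k+1 .$$
*In particular, $\sigma$ is safe.*

**Proof.** Define three reference sequences by
$$t^\gamma_0=1,\qquad t^\gamma_{j+1}=\sigma^{-\gamma}\psi_\gamma(t^\gamma_j).$$
Then $t^0_j=1$ and $t^1_j=g^j(1)$. Since $\sigma>1/2$, the number $x_*=\min(1,g(1/\sigma))$ is positive, and $g$ preserves $[x_*,1/\sigma]$. The map $\sigma^{-1/2}\psi_{1/2}$ preserves $[1,\sigma^{-1/2}]$. All three sequences therefore lie in $[x_*,2]$.

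Along these sequences, the factor $2\sigma^{-\gamma}|\psi_\gamma(t)/t-1|$ equals $0$ for $\gamma=0$ and $|g'(t)|$ for $\gamma=1$. For $\gamma=\frac12$ it equals
$$2\sigma^{-1/2}\,\frac{t^2-1}{t^2+1}\le\frac{2\sqrt2}{3}<1.$$
Using Lemma 7 for $\gamma=1$, we obtain majorants $m^\gamma_j\ge c>0$ of all three factors that satisfy (6) with common constants.

Put $R=k+1$. Suppose that $[\log\mu_R,\log\mu_0]$ has distance at least $D$ from the set $\Theta$ of Lemma 5. The number $D$ will be chosen below. Let $\eta_j$ be the maximum of $\eta$ on $[\mu_{j+1},\mu_j]$. Then
$$\eta_j\le C\exp(-\beta D)\,\sigma^{\beta\min(j,R-1-j)} .$$
Consequently
$$\sum_{j<R}\eta_j\min(j+1,R-j)\le C_0(n,\sigma)\exp(-\beta D), \tag{7}$$
independently of $R$.

Take $D$ large enough that $\sqrt n\,\eta<1/4$ on this interval. Each coordinate of $G(\mu)e$ is then at distance less than $1/4$ from one of $0,\frac12,1$. By continuity, that value is constant on the interval. Hence the nearest points $G_j\in\mathcal G$ to the matrices $G(\mu_j)$ all define the same classes.

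Let $s^{(j)}$ be the iterate $z^{(j)}$ scaled at $\mu_j$, and let $\varepsilon^\gamma_j=\|s^{(j)}_\gamma-t_j^\gamma e\|$. Suppose that the three errors at step $j$ are at most $x_*/2$. Then $s^{(j)}\in[x_*/2,3]^{2n}$. On this box, $F_G(s)$ is Lipschitz in $G\in\mathcal K$, so replacing $G(\mu_j)$ by $G_j$ changes the step by $O_{n,\sigma}(\eta_j)$. By (3), rescaling from $\mu_j$ to $\mu_{j+1}$ multiplies a coordinate of class $\gamma$ by $\sigma^{-\gamma}(1+O_{n,\sigma}(\eta_j))$. Lemmas 2 and 6 now give
$$\varepsilon^\gamma_{j+1}\le(m^\gamma_j+C_1\varepsilon^\gamma_j)\varepsilon^\gamma_j+C_2\eta_j . \tag{8}$$
Here $C_1$ depends only on $\sigma$, while $C_2$ depends on $n$ and $\sigma$.

Put $\rho=\min(x_*/2,\,c/C_1)$. We show by induction on $l\le R$ that
$$\sum_{i\le l}\sum_\gamma\varepsilon_i^\gamma\le\rho. \tag{9}$$
Assume this bound for the sum over $i<l$; for $l=0$ that sum is empty. Then (8) holds for $j<l$, and $\prod_{i<l}(1+C_1\varepsilon_i^\gamma/m_i^\gamma)\le3$. By Lemma 3 and (6), for $i\le l$,
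$$\varepsilon_i^\gamma\le3A\Big[\frac{4\delta}{(i+1)^\theta}+C_2\sum_{j<i}\eta_j\Big(\frac{j+2}{i+1}\Big)^\theta\Big].$$
Moreover,
$$\sum_{i=j+1}^R\Big(\frac{j+2}{i+1}\Big)^\theta\le\min\Big(R-j,\ 1+\frac{j+2}{\theta-1}\Big).$$
Together with (7), this bounds the left side of (9) by
$$C_3\big[\delta+C_0C_2\exp(-\beta D)\big],$$
where $C_3$ depends only on $\sigma$. Choose $\delta\le\min(1/4,\,\rho/4,\,\rho/(2C_3))$, and then choose $D=D(n,\sigma)$ large enough. This proves (9).

All the vectors $s^{(j)}$ with $j\le R$ therefore lie in $[x_*/2,3]^{2n}$. The stated implication holds with
$$\Gamma=\max(9,4/x_*^2),\qquad E=\{\tau:\operatorname{dist}(\tau,\Theta)\le D+\log(1/\sigma)\}.$$
If $\log\mu_0<\min E$, it applies to every $k$. The run then stays in $S$, and its gap at step $k$ is at most $n\Gamma\mu_k$. ■

The set $E$ need not be computed. With $\delta$ and $\Gamma$ as in Theorem 8, we can use the following procedure.

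**Algorithm.** Begin at a $\delta$-start $(z,\mu)$ with $\mu=\mu_0$. While $n\Gamma\mu>\epsilon$:

1. Compute $z^+=z+d(z,\mu)$.
2. If $z^+\in\mathcal N_\Gamma(\sigma\mu)$, replace $(z,\mu)$ by $(z^+,\sigma\mu)$.
3. Otherwise reject $z^+$, and apply damped Newton steps to $f_\mu$ until $(z,\mu)$ is a $\delta$-start.

**Corollary 9.** *Let $\sigma$ be periodic. There is $C'(n,\sigma)$ such that, on every problem of dimension $n$:*

*(a) every family of breakdowns from $\delta$-starts with pairwise disjoint spans has at most $C'(n,\sigma)$ members;*

*(b) for $0<\epsilon\le\mu_0$, the algorithm finds $z\in S$ with $z^Tw\le\epsilon$ in at most*
$$\frac{\log(\mu_0/\epsilon)}{\log(1/\sigma)}+C'(n,\sigma)$$
*Newton steps.*

**Proof.** By Lemma 3, a $\delta$-start lies in $\mathcal N_\Gamma(\mu)$, and its first step lands in $\mathcal N_\Gamma(\sigma\mu)$. A run ending in a breakdown or a rejection therefore spans a $\tau$-interval of length at least $\log(1/\sigma)$. By Theorem 8, this interval meets $E$. The number of such intervals with disjoint interiors is bounded in terms of $n$ and $\sigma$. This proves (a) and bounds the number of rejections.

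The function $f_\mu/\mu$ is self-concordant, and on $\mathcal N_\Gamma(\mu)$ it exceeds its minimum by at most $n\Gamma$. A damped Newton step with decrement at least $\delta$ lowers it by at least $\delta-\log(1+\delta)$ [17]. The decrement dominates both norms in the definition of a $\delta$-start. Each rejection thus costs $O_\sigma(n)$ steps. Finally, at most $\lceil\log_{1/\sigma}(n\Gamma\mu_0/\epsilon)\rceil$ steps are accepted. ■

## 4. Breakdown

Chaos of $g$ does not by itself cause a breakdown, since $g$ maps $(0,2)$ into itself when $\sigma>1/2$. We construct problems in which two groups of slacks follow nearly independent copies of $g$. One further slack becomes negative when the copies drift apart.

Let $P$ be an orthogonal projection with $Pe=e$, and consider the problem $(P,-e)$. For a positive vector $b\in\operatorname{range}P$, let $\Pi_b$ be the orthogonal projection onto $\operatorname{range}P$ for the norm $v\mapsto\|v/b\|$. Define
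$$T(b)=\Pi_b\,g(b),$$
where $g$ acts coordinatewise. For $v\in\operatorname{range}P$ and $xe+v>0$,
$$T(xe+v)=g(x)e+g'(x)v-\sigma^{-1}\Pi_{xe+v}(v^2). \tag{10}$$

Call $b$ *escaping* if, for some $k\ge1$, the vectors $b,T(b),\dots,T^{k-1}(b)$ are positive and $T^k(b)$ has a negative entry. Let $\mathcal D$ be the set of $x>0$ such that $xe$ is a limit of escaping points.

The set $\mathcal D$ is closed in $(0,\infty)$. By (10), $T$ is a local diffeomorphism of $\operatorname{range}P$ at $xe$ when $x\ne1$. Hence
$$x>0,\quad x\neq1,\quad g(x)\in\mathcal D\quad\Longrightarrow\quad x\in\mathcal D. \tag{11}$$

**Lemma 10.** *Suppose that $1\in\mathcal D$, and let $\delta>0$.*

*(a) There is $k$ such that, for every small enough $\mu_0$, some run on $(P,-e)$ from a $\delta$-start breaks down within $k$ steps.*

*(b) For every $m$ and all small enough $\epsilon>0$, the positive definite problem $(P+\epsilon I,-e)$ has $m$ breakdowns from $\delta$-starts with pairwise disjoint spans.*

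**Proof.** The central path of $(P,-e)$ is $\bar z=\alpha e$, $\bar w=(\alpha-1)e$, where $\alpha>1$ and $\alpha(\alpha-1)=\mu$. Thus
$$G(\mu)=I-P+\frac{\mu}{\mu+\alpha^2}P\longrightarrow I-P\qquad(\mu\to0).$$
The factors that rescale the two halves of $s$ from $\mu$ to $\sigma\mu$ tend to $1$ and $1/\sigma$. Equation (2) gives
$$F_{I-P}(e,b)=\big(e,\ e-\Pi_b((b-e)^2)\big)=(e,\ \sigma T(b)).$$

Since $\sigma T(e)=e$ and $1\in\mathcal D$, there is an escaping point $b$ with $\|(\sigma T(b)-b)/b\|<\delta$. Let $k$ be its escape time. Start the run at the point whose coordinate $h$ in Lemma 2 is $b-e$. By continuity, $s^{(j)}\to(e,T^j(b))$ for $0\le j\le k$ as $\mu_0\to0$. For small $\mu_0$, the two inequalities defining a $\delta$-start hold strictly, the iterates before step $k$ lie in $S$, and $w^{(k)}$ has a negative entry. This proves (a).

For (b), choose $m$ such runs with disjoint spans. They are described by finitely many strict inequalities, which persist under a small change of $M$. ■

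The next lemma concerns maps from a fixed cone $\Omega=\{y\in\mathbb R^2:\ell_i(y)>0\text{ for all }i\}$ to $\mathbb R^2$, where the $\ell_i$ are finitely many linear forms. A point is escaping if its iterates stay in $\Omega$ until some $\ell_i$ becomes negative.

**Lemma 11.** *Let $T_\lambda:\Omega\to\mathbb R^2$ be smooth in $(y,\lambda)$. Let $y_\lambda$ be a point of period $p$ that depends continuously on $\lambda$, and suppose that $DT^p_{\lambda_0}(y_{\lambda_0})=mI$ with $|m|>1$. If $y_{\lambda_0}$ is a limit of escaping points of $T_{\lambda_0}$, then $y_\lambda$ is a limit of escaping points of $T_\lambda$ for all $\lambda$ near $\lambda_0$.*

**Proof.** The inverse function theorem gives a closed ball $U$ about $y_{\lambda_0}$ with the following property. For $\lambda$ near $\lambda_0$, the map $T_\lambda^p$ has a contracting inverse branch $U\to U$ with fixed point $y_\lambda$, and the intermediate iterates lie in $\Omega$.

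Choose an escaping point of $T_{\lambda_0}$ in $U$. It is also escaping for nearby $\lambda$. Its successive images under the inverse branch are escaping and converge to $y_\lambda$. ■

**Theorem 12.** *Every chaotic ratio is unsafe. More precisely, for each chaotic $\sigma$ there is a rational orthogonal projection $P$ of rank two, with $Pe=e$, for which both conclusions of Lemma 10 hold for every $\delta>0$.*

**Proof.** Let $J$ be the interval in the definition of a chaotic ratio. Periodic points of a mixing interval map are dense [19], and the orbit of $1$ meets at most one cycle. We can therefore choose a periodic point $c$ in the interior of $J$ that is not on the orbit of $1$. Its cycle is repelling and lies in $(0,2)$.

By mixing, some image of any interval neighborhood of $1$ has points on both sides of $c$, and so contains $c$. Thus preimages of $c$ accumulate at $1$. Their orbits stay in $(0,2)$ and avoid $1$. By (11) and the closedness of $\mathcal D$,
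$$c\in\mathcal D\quad\Longrightarrow\quad1\in\mathcal D. \tag{12}$$
It remains to find $P$ with $c\in\mathcal D$.

Consider first the product map $T_0(y_1,y_2)=(g(y_1),g(y_2))$. Choose a point $Y_0$ near $(c,c)$ with $y_1<y_2$. The local inverse branches along the cycle give positive points $Y_j$ with $T_0(Y_{j+1})=Y_j$, which approach the cycle of $(c,c)$.

Let $\rho_j$ be the value of $y_1/y_2$ at $Y_j$. Then $\rho_0<1$ and $\rho_j\to1$. Let $j_0$ be the last index at which $\rho_j$ attains its minimum. Choose a rational $\kappa\in(0,1)$ with
$$\rho_{j_0}<\kappa<\inf_{j>j_0}\rho_j,$$
and define
$$\ell(y)=\frac{y_1-\kappa y_2}{1-\kappa},\qquad \Omega=\{y:\ y_1>0,\ y_2>0,\ \ell(y)>0\}.$$
The points $Y_j$ with $j>j_0$ lie in $\Omega$, whereas $\ell(Y_{j_0})<0$. Hence $(c,c)$ is a limit of escaping points of $T_0$ in $\Omega$.

For an integer $N\ge1$, let $P$ be the orthogonal projection of $\mathbb R^{2N+1}$ onto the plane
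$$\big\{(\underbrace{y_1,\dots,y_1}_{N},\underbrace{y_2,\dots,y_2}_{N},\ell(y)):\ y\in\mathbb R^2\big\}.$$
This projection is rational, and $Pe=e$ because $\ell(1,1)=1$. In the coordinates $y$, its map $T$ is $T_{1/N}$, where
$$T_\lambda(y)=\arg\min_{y'\in\mathbb R^2}\Big\{\sum_{i=1}^2\frac{(y_i'-g(y_i))^2}{y_i^2}+\lambda\,\frac{(\ell(y')-g(\ell(y)))^2}{\ell(y)^2}\Big\}.$$
This family is smooth on $\Omega\times[0,1]$, and at $\lambda=0$ it is the product map. Every $T_\lambda$ acts as $g$ on the diagonal, so $(c,c)$ is periodic for every $\lambda$. Lemma 11 gives $c\in\mathcal D$ for large $N$. Now (12) and Lemma 10 finish the proof. ■

**Corollary 13.** *Let $\sigma_F=2/r_\infty=0.56023\ldots$*

*(a) Every $\sigma\in(\sigma_F,1)$ is safe, and unsafe ratios accumulate at $\sigma_F$ from below.*

*(b) In $(1/2,\sigma_F)$, the safe ratios contain an open dense set and the unsafe ratios contain a set of positive measure. Almost every ratio is of one of these two kinds.*

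*(c) Every $\sigma\le1/2$ is unsafe.*

**Proof.** Parts (a) and (b), and the case $\sigma=1/2$, follow from Theorems 1, 8 and 12. The case $\sigma<1/2$ is the phenomenon of [21]. Take $n=1$ and $P=1$, so that $T=g$. Then $g(1)>2$ and $g^2(1)<0$, and Lemma 10 applies. ■

## 5. Example

The dimension in Theorem 12 depends on $\sigma$. Three variables already suffice for a set of ratios of positive measure.

**Example 14.** *Let*
$$M=\frac16\begin{pmatrix}5&2&-1\\2&2&2\\-1&2&5\end{pmatrix},\qquad q=-\begin{pmatrix}1\\1\\1\end{pmatrix}.$$
*There is a set of ratios of positive measure in $(1/2,1)$ for which, for every $\delta>0$ and every small enough $\mu_0$, some run on this problem from a $\delta$-start breaks down.*

**Proof.** The matrix $M=P$ is the orthogonal projection onto $(1,-2,1)^\perp$, and $Pe=e$. The vector $v=(2,1,0)$ lies in its range, and
$$P(v^2)=\tfrac13(11,\,5,\,-1).$$

First let $\sigma=1/2$. Two applications of (10) give
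$$T(e+tv)=2e-2t^2P(v^2)+O(t^3),\qquad T^2(e+tv)=8t^2P(v^2)+O(t^3).$$
Hence $e+tv$ is escaping for small $t\ne0$, and $1\in\mathcal D$.

The inverse branch $x\mapsto1+\sqrt{1-x/2}$ of $g$ is a contraction of $[1,7/4]$ into $(1,7/4]$, with fixed point $3/2$. Iterate it from $1$. By (11) and the closedness of $\mathcal D$, we get $3/2\in\mathcal D$. Since $g'(3/2)=-2$, Lemma 11 applies with $\lambda=\sigma$. It shows that the fixed point $2-\sigma$ belongs to $\mathcal D$ for all $\sigma$ near $1/2$.

Now take $\sigma$ near $1/2$ in the set of Theorem 1(d). Discard the ratios for which $g^k(1)=2-\sigma$ for some $k$. There are only countably many of them, since each of these equations is algebraic in $\sigma$ and fails at $\sigma=1/2$. For the remaining ratios, the proof of (12) applies with $c=2-\sigma$. Thus $1\in\mathcal D$, and Lemma 10 gives the result. ■

The following table applies Theorems 8 and 12 to familiar parameters of the logistic map. A smaller ratio can be safe although a larger one is not.

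| $\sigma$ | $2/\sigma$ | Logistic map | Ratio |
|---|---|---|---|
| $3/5$ | $3.333\ldots$ | attracting 2-cycle | safe |
| $4/7$ | $3.5$ | attracting 4-cycle | safe |
| $0.5436\ldots$, where $\sigma^3+\sigma^2+\sigma=1$ | $3.678\ldots$ | merging of two chaotic bands | unsafe |
| $12/23=0.5217\ldots$ | $3.833\ldots$ | attracting 3-cycle | safe |
| $1/2$ | $4$ | chaotic on the whole interval | unsafe |

## Conclusion

For symmetric positive semidefinite problems with an interior point, the full-step method of [6] can use any constant ratio above $2/r_\infty$, provided that the start is well centered and the barrier parameter is small enough. The constant $2/r_\infty$ is sharp for this class. With a number of recenterings bounded in terms of $n$ and $\sigma$, the same rate holds along the whole path.

We have not estimated the additive constant in Corollary 9, so that bound improves on $O(\sqrt n\log(1/\epsilon))$ only at high enough accuracy. The infinitely renormalizable ratios, including $2/r_\infty$ itself, remain undecided.
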